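# Sharp Detection Rates for Departures from a Polynomial Fractile Graph in Separately Ranked Samples

Claude

*Autonomous unpublished manuscript*

**Abstract**

A fractile graph is the regression of a response on the quantile of a covariate. Sen (2005) compares two such graphs through the distance between their smooth estimates. We determine how small a difference any test can detect when the reference graph is an unknown polynomial of degree at most $d$. The data are $N$ independent samples of size $k\ge 2d+3$, each of which records the covariate on its own unknown scale. The response is bounded and the graph is Hölder of order $s>0$. We find the minimax separation rate, up to constant factors, for all such $N$ and $k$. As $N$ grows, it passes through as many as four phases: the classical rate $(Nk)^{-2s/(4s+1)}$, a plateau at $k^{-s/2}$ up to a logarithm that we determine, the rate $(Nk^2)^{-s/(4s+1)}$, and the rate $(Nk^5)^{-s/(4s+4)}$. For a single sample and $s<1/4$ the rate is $k^{-5s/(4s+4)}$, which is slower than the classical one. The last two phases are attained by a statistic built from products of neighbouring responses. For $s\ge1$, tests that use only the average of the $N$ estimated graphs cannot improve on $\min\{k,\sqrt{k\log(eN)}\}^{-s}$.

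*AMS (2000) subject classification.* Primary 62G10; secondary 62G08, 62G30, 62C20.

*Keywords and phrases.* Concomitants of order statistics, fractile graphical analysis, lower bounds, minimax testing, rank tests.

## 1 Introduction: Separately Ranked Samples

Mahalanobis (1960) wished to compare household budgets from survey rounds between which prices had changed. Since a rupee did not mean the same thing in the two rounds, he ranked the households of each round by total expenditure and compared households of equal rank. The population version of his device is the fractile graph
$$m(t)=E\{Y\mid F(X)=t\},\qquad 0<t<1,$$
where $F$ is the distribution function of the covariate $X$. Sen (2005) estimated $m$ by smoothing the responses against the ranks and proved consistency and asymptotic normality. He also proposed tests of $m_1=m_2$ based on the area, or the integrated squared difference, between two estimated graphs.

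The difficulty that led to fractile graphs also occurs within a round. Prices differ between villages, so expenditures may be comparable only inside a village. The data then consist of $N$ samples of size $k$ that must be ranked separately. Sen's setting is the case $N=1$. It is natural to average the $N$ estimated graphs and proceed as before. We ask how far one can improve on this, and what is lost by not knowing the scales.

We answer these questions when the reference graph is a polynomial of degree at most $d$. The case $d=0$ is the hypothesis that the mean response is the same in all fractiles, and $d=1$ is the hypothesis of a linear gradient. Put $\nu=N^2k^{3/2-2s}$ and
$$J_1=\min\Big\{(Nk)^{\frac{2}{4s+1}},\ \sqrt{k\log(e+\nu)}\Big\},\qquad J_2=\min\Big\{(Nk^2)^{\frac1{4s+1}},\ (Nk^5)^{\frac1{4s+4}}\Big\},$$
$$\rho_{N,k}=\big(\max\{J_1,J_2\}\big)^{-s}.\tag{1}$$
For bounded responses, graphs of smoothness $s$ and $k\ge2d+3$, the smallest detectable departure from the reference is of order $\rho_{N,k}$. The lower bound covers all tests, including those that use the numerical values of the covariates. The quantity $J_1$ is the resolution obtained from the means of the ranked responses, and $J_2$ is the resolution obtained from their covariances.

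In Section 2 we describe the model and two test statistics. In Section 3 we state the lower and upper bounds. Section 4 treats the comparison of two populations and the limits of averaged graphs. The proofs are in Section 5.

## 2 Two Statistics Based on Concomitants

Fix $s>0$, $H>0$ and an integer $d\ge0$, and put $p=\lceil s\rceil$. We use the following conditions.

(A1) The pairs $(U_{ri},Y_{ri})$, $r\le N$, $i\le k$, are i.i.d., with $U_{ri}$ uniform on $(0,1)$ and $0\le Y_{ri}\le1$. We observe $(X_{ri},Y_{ri})$, where $X_{ri}=F_r^{-1}(U_{ri})$ and $F_1,\dots,F_N$ are unknown continuous, strictly increasing distribution functions.

(A2) The graph $m(t)=E(Y\mid U=t)$ has $p-1$ derivatives on $[0,1]$, and $|m^{(p-1)}(t)-m^{(p-1)}(u)|\le H|t-u|^{s-p+1}$.

Let $\mathcal P_d$ be the polynomials of degree at most $d$. We test
$$H_0:\ m\in\mathcal P_d,\tag{2}$$
and measure departures by $\operatorname{dist}_q(m)=\inf_{P\in\mathcal P_d}\|m-P\|_q$ for $q=1,2$. An unmarked norm is that of $L_2[0,1]$. Within a sample, $U_{(i)}$ is the $i$-th order statistic and $Y_{[i]}$ is its concomitant. The concomitants are observed, but the $U_{(i)}$ are not.

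*2.1. A statistic based on means.* Let $\beta_i$ be the density of $U_{(i)}$, and let $Mg=k^{-1}\sum_i\beta_i\langle\beta_i,g\rangle$. This is the Bernstein–Durrmeyer operator. Its eigenfunctions are the orthonormal Legendre polynomials $\ell_j$ on $[0,1]$ (Derriennic, 1981). The eigenvalues are $\lambda_j=\prod_{l=1}^j(k-l)/(k+l)$ for $j<k$, and $\lambda_j=0$ for $j\ge k$. Hence
$$\lambda_j\le e^{-j^2/k}\ \text{ for all }j,\qquad \lambda_j\ge e^{-4j^2/k}\ \text{ for }j\le k/2.\tag{3}$$
The scores $e_j(i)=\lambda_j^{-1/2}\langle\beta_i,\ell_j\rangle$, $j<k$, are orthonormal for the uniform distribution on $\{1,\dots,k\}$. For $N\ge2$ and $d<D\le k/2$, define
$$\mathbf u_r=\Big(\frac1k\sum_{i=1}^ke_j(i)Y_{r[i]}\Big)_{d<j\le D},\qquad W_D=\frac1{N(N-1)}\sum_{r\ne r'}\mathbf u_r\cdot\mathbf u_{r'}.$$

*2.2. A statistic based on products.* Let $k\ge2d+3$. Split each sample, by its original labels, into two auxiliary parts $A$ and $B$ of size $n'=d+\lfloor(k-2d-3)/3\rfloor$ and a main part of size $n=k-2n'\ge3$.

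The auxiliary parts let us evaluate a polynomial at an unobserved fractile without bias. Let $N_A(t)$ be the number of $U$'s in part $A$ that lie below $t$. For $P(t)=\sum_{j\le d}\pi_jt^j$, put
$$P^A(t)=\sum_{j\le d}\pi_j\binom{N_A(t)}{j}\Big/\binom{n'}{j},$$
and define $P^B$ likewise. Then $EP^A(t)=P(t)$, and the value of $P^A$ at a point of the main part depends only on ranks. Let $\widehat P=\sum_{j\le d}\widehat c_j\ell_j$, where $\widehat c_j$ is the average of $Y\ell_j^A(U)$ over the main parts of all samples.

Choose $b\in[1,k]$ and put $q=1-1/b$, with $0^0=1$. Ranking within the main part, compute for each sample
$$\Sigma(P)=\sum_{1\le i<j\le n}q^{\,j-i-1}\big\{Y_{[i]}-P^A(U_{(i)})\big\}\big\{Y_{[j]}-P^B(U_{(j)})\big\}.$$
Let $V_b(P)$ be the average of $\Sigma(P)/(nb)$ over the $N$ samples. Our second statistic is $V_b(\widehat P)$. For $d=0$ and $b=1$ it is a lag-one serial covariance of concomitants.

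## 3 Optimal Rates of Separation

When the design is known, the classical separation rate for $Nk$ observations is $(Nk)^{-2s/(4s+1)}$ (Ingster, 1993). Guerre and Lavergne (2002) treat parametric regression hypotheses. Arias-Castro, Pelletier and Saligrama (2018) obtain the rate for all $s>0$ in the two-sample problem, which corresponds to $d=0$ with a binary response. The later work on fractile graphs by Sen and Chaudhuri (2010, 2012) develops further estimators and resampling tests. We know of no separation rate for separately ranked samples.

Several ingredients have precedents. Statistics that couple neighbouring concomitants are used by Chatterjee (2021), and versions with several lags by Lin and Han (2023) and Klein and Rochet (2023). The work closest to our problem is that of Hàn, Kiwi and Pavez-Signé (2021) on limits of words. In our language, they show that the law of three binary concomitants determines whether $m$ is constant, with a stability estimate, and that a polynomial $m$ is determined by finitely many such probabilities. They do not obtain optimal rates or their dependence on $k$. The resolution $\sqrt{k\log N}$ is familiar from binomial mixtures (Vinayak et al., 2019). A loss like that in phase III below occurs when independent studies are combined through one statistic each (Vuursteen et al., 2023).

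In the following results $\alpha\in(0,1/3)$, and $c,C$ are positive constants that depend only on $s,H,d,\alpha$.

**Theorem 3.1** *Let $N\ge1$ and $k\ge2d+3$. Consider any test in model (A1) whose rejection probability is at most $\alpha$, for all $F_1,\dots,F_N$, when $Y$ is binary and $m\equiv1/2$. There are $F_1,\dots,F_N$ and a binary response, with $m$ satisfying (A2) and $\operatorname{dist}_1(m)\ge c\rho_{N,k}$, for which the test has power at most $2\alpha$.*

**Theorem 3.2** *Let $N\ge1$ and $k\ge2d+3$. There is a test, based on $V_b(\widehat P)$ or $W_D$, that has level $\alpha$ for (2) under (A1). Its power is at least $1-\alpha$ whenever (A1) and (A2) hold and $\operatorname{dist}_2(m)\ge C\rho_{N,k}$.*

Since $\operatorname{dist}_1\le\operatorname{dist}_2$, the minimax separation rate is $\rho_{N,k}$ for both distances. For $s>3/4$, formula (1) gives the following phases, with boundaries understood up to constant factors.

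| Phase | Number of samples | Order of $\rho_{N,k}$ |
|---|---|---|
| I | $N\le k^{s-3/4}$ | $(Nk)^{-2s/(4s+1)}$ |
| II | $k^{s-3/4}\le N\le k^{2s-3/2}(\log k)^{2s+1/2}$ | $\{k\log(e+\nu)\}^{-s/2}$ |
| III | $k^{2s-3/2}(\log k)^{2s+1/2}\le N\le k^{4s-1}$ | $(Nk^2)^{-s/(4s+1)}$ |
| IV | $N\ge k^{4s-1}$ | $(Nk^5)^{-s/(4s+4)}$ |

For $1/4<s\le3/4$ only phases III and IV occur, and for $s\le1/4$ only phase IV. Thus, for $s\ge1/4$, separate ranking preserves the classical rate exactly when $N=O(1+k^{s-3/4})$. For $s<1/4$ it never does.

The phases can be read as follows. A rank locates a fractile to within about $k^{-1/2}$, so the means lose sight of finer features, and this produces the plateau. Finer features still correlate nearby responses from the same sample. In phase III the number of such within-sample pairs, $Nk^2$, takes the place of $(Nk)^2$. In phase IV the features are finer than the gaps between observations. An oscillation of height $a$ and frequency $K>k$ then leaves a covariance of order $a^2k^2/K^2$ between adjacent responses.

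EXAMPLE 1. *One sample.* For $N=1$ the rate is $k^{-2s/(4s+1)}$ if $s\ge1/4$, and $k^{-5s/(4s+4)}$ if $s<1/4$. The second rate is slower than the classical one. It is faster than $k^{-s}$, so features finer than the spacing of the data can be detected from ranks alone.

EXAMPLE 2. *Triples.* For $d=0$ and $k=3$ the rate is $N^{-s/(4s+4)}$. Pairs would not suffice. If $f\neq0$ is orthogonal to $1$ and $t$, then under $m=(1+f)/2$ two binary concomitants are independent fair coins.

## 4 Comparison of Fractile Graphs

Suppose now that each of two populations is observed independently as in (A1), with graphs $m_1$ and $m_2$.

*4.1. Comparison with a polynomial reference.*

**Corollary 4.1** *Let $N\ge1$ and $k\ge2d+3$. Suppose that $m_1\in\mathcal P_d$ is unknown and that $m_2$ satisfies (A2) under the alternative. Some level-$\alpha$ test of $m_1=m_2$ has power at least $1-\alpha$ whenever $\|m_1-m_2\|_2\ge C\rho_{N,k}$. Every level-$\alpha$ test has power at most $2\alpha$ at some alternative with $\|m_1-m_2\|_1\ge c\rho_{N,k}$.*

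The lower bound applies a fortiori to every valid test of the unrestricted hypothesis $m_1=m_2$ considered by Sen (2005). The upper bound needs some restriction on $m_1$. Indeed, the law of $k$ binary concomitants has only $2^k-1$ free parameters, so by the Borsuk–Ulam theorem two distinct graphs satisfying (A2) share the same law. By Lemma 5.1 below, no number of samples separates them.

*4.2. Tests based on averaged graphs.* The estimators in Sen (2005) have the form $\sum_iw_i(t)Y_{[i]}$ with nonrandom weights. For any kernel and bandwidth, their average over the samples is a function of
$$\Big(\sum_{r=1}^NY_{r[i]}\Big)_{1\le i\le k}.\tag{4}$$

**Theorem 4.2** *Let $s\ge1$ and assume (A1). Every level-$\alpha$ test of (2) that depends on the data only through (4) has power at most $2\alpha$ for some binary response with $m$ satisfying (A2) and*
$$\operatorname{dist}_1(m)\ge c\min\big\{k,\sqrt{k\log(eN)}\big\}^{-s}.$$

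For instance, with $s=1$ and $N=k^3$, averaged graphs miss departures of order $(k\log k)^{-1/2}$, whereas the optimal order is $k^{-1}$. For fixed $k$, the departures they miss do not shrink as $N\to\infty$.

Our tests are tuned to $s$, and their critical values come from moment inequalities. We have not addressed adaptation to $s$, sharp constants, or reference graphs that are not polynomials.

## 5 Proofs

We have $J_2\ge(Nk)^{1/(4s+4)}\ge1$ and $\nu\le(Nk)^2$. Hence $\log(e+\nu)\le CJ_2$, and
$$J_1^2\le CkJ_2.\tag{5}$$
Also, $J_2=(Nk^2)^{1/(4s+1)}$ if $J_2<k$, and $J_2=(Nk^5)^{1/(4s+4)}$ otherwise.

The first lemma reduces arbitrary tests to tests based on concomitants. This use of Ramsey's theorem follows Moran, Snir and Manber (1985).

**Lemma 5.1** *Let the response be binary and let $\mathcal F$ be a finite set of continuous graphs. For every test $\varphi$ and every $\epsilon>0$, there are $F_1,\dots,F_N$ as in (A1) and a test $\varphi_0$ based on the concomitants alone such that $|E_m\varphi-E_m\varphi_0|\le\epsilon$ for all $m\in\mathcal F$.*

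PROOF. Take positive integers $x_1<\dots<x_{Nk}$ and $y\in\{0,1\}^{Nk}$. Let $\bar\varphi(x,y)$ be the rejection probability when the $r$-th sample consists of the pairs $(x_i+\xi_i,y_i)$, $(r-1)k<i\le rk$, in random order, where the $\xi_i$ are independent and uniform on $(0,1)$. Colour $x$ by the vector $(\lfloor4\bar\varphi(x,y)/\epsilon\rfloor)_y$. By Ramsey's theorem, there is an infinite set of integers whose $Nk$-subsets all have one colour. Fix one such subset $x^0$ and put $\varphi_0=\bar\varphi(x^0,\cdot)$.

Take $N$ successive blocks of $Q$ elements from this set. Let $F_r$ be uniform on the union of the intervals $[x,x+1)$ with $x$ in the $r$-th block. Replacing $m(t)$ by $m(\lceil Qt\rceil/Q)$ changes the law of the data by $o(1)$ in total variation as $Q\to\infty$. After this replacement, the positions within the unit intervals are independent of the intervals occupied and of the responses. The probability that two covariates share an interval also tends to zero. Hence $|E_m\varphi-E_m\varphi_0|\le\epsilon/2$ on $\mathcal F$ for large $Q$.

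Finally, mix each $F_r$ with a small multiple of the normal distribution function to make it strictly increasing. Since $m$ is uniformly continuous, this changes the law of the data arbitrarily little. □

Write $t=\sin^2(\theta/2)$ with $0\le\theta\le\pi$, so that $dt=\frac12\sin\theta\,d\theta$. For an integer $K>2p$, let $\mathcal S_K$ consist of the functions $g(t)=\sin^{2p}\theta\cdot T(\theta)$, where $T$ is a sine polynomial with frequencies in $[2K,6K]$ and $|T|\le1$. Oscillations in this angle are used to annihilate iterated integrals by Uhrig (2007) and, for smooth paths, in arXiv:2612.48865.

**Lemma 5.2** *Let $g\in\mathcal S_K$, $G_0=g$ and $G_l(t)=\int_0^tG_{l-1}$.*

*(a) $|g^{(j)}|\le CK^j$ on $(0,1)$ for $j\le p$, and $g^{(j)}$ vanishes at $0$ and $1$ for $j<p$. The Hölder constant of $g$ in (A2) is at most $CK^s$.*

*(b) $g$ is orthogonal to all polynomials in $t$ of degree less than $K$.*

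*(c) $\|G_l\|_\infty\le(2/K)^l$ for $l\le K/2$.*

PROOF. Since $d/dt=(2/\sin\theta)\,d/d\theta$, induction shows that $g^{(j)}$ is $\sin^{2p-2j}\theta$ times a combination of $T,\dots,T^{(j)}$ whose coefficients are fixed trigonometric polynomials. Bernstein's inequality gives the first claims in (a). The increments of $g^{(p-1)}$ are then at most $C\min(K^{p-1},K^p|t-u|)$, which gives the last.

As a function of $\theta$, $g$ is a sine polynomial with frequencies above $K$. If $\deg P<K$, then $P(t)\sin\theta$ is a sine polynomial with frequencies at most $K$. This proves (b).

Inductively, $G_l$ is a sine polynomial with frequencies above $K-l\ge K/2$, and $dG_l/d\theta=\frac12G_{l-1}\sin\theta$. Bohr's (1935) inequality states that $\|h\|_\infty\le\pi\|h'\|_\infty/(2\Lambda)$ for a trigonometric polynomial $h$ with no frequency below $\Lambda$. Hence $\|G_l\|_\infty\le(\pi/2K)\|G_{l-1}\|_\infty$. □

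In the lower bounds, $Y$ is binary and $m=(1+f)/2$. Let $\mathbb P_f$ be the law of the signs $2Y_{[i]}-1$ in one sample. Then $\mathbb P_0$ is uniform, and
$$\frac{d\mathbb P_f}{d\mathbb P_0}(z)=E\prod_{i}\{1+z_if(U_{(i)})\}.\tag{6}$$
Each $f$ that we use is orthogonal to $\mathcal P_d$ and satisfies $\|f\|_\infty\le a$ and $\|f\|_1\ge ca$. For $P\in\mathcal P_d$ it follows that $\|f-P\|_1\ge\|f\|^2/a\ge ca$, so $\operatorname{dist}_1(m)\ge ca$.

PROOF OF THEOREM 3.1. By Lemma 5.1 with $\epsilon=\alpha/4$, it suffices to find a finite mixture of laws $\mathbb P_f^{N}$ within total variation distance $\alpha/2$ of $\mathbb P_0^N$, with each $f$ as above, $a\ge c\rho_{N,k}$, and (A2) satisfied. Below, $C_1$ is a large constant, and $c_1\le1$ is a small constant chosen after $C_1$.

*Case 1: $J_2<k$.* Put $K=\lceil C_1\max(J_1,J_2)\rceil$ and $a=c_1K^{-s}$. Then $Nk^2\le K^{4s+1}$, and $K\le CC_1k$ by (5).

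Let $\theta_j=\pi j/K$ and $\Phi(x)=\{\sin(Kx)/(2K\sin(x/2))\}^2$. This Fejér kernel has degree $2K-1$. It equals $1$ at $0$ and vanishes at $\theta_1,\dots,\theta_{2K-1}$, and its $2K$ translates by the $\theta_j$ sum to $1$. For $1\le j<K$ and independent fair signs $\omega_j$, put
$$\psi_j=\sin^{2p}\theta\,\sin(4K\theta)\,\{\Phi(\theta-\theta_j)+\Phi(\theta+\theta_j)\},\qquad f_\omega=a\sum_j\omega_j\psi_j.$$
Then
$$\sum_j|\psi_j|\le1,\qquad\|\psi_j\|_1\le \frac CK,\qquad|\psi_j|\le \frac{C}{(1+|j-l|)^{2}}\ \text{ for }\theta\in[\theta_{l-1},\theta_l].\tag{7}$$
We have $f_\omega/a\in\mathcal S_K$, so (A2) holds for small $c_1$. The factor $\sum_j\omega_j\{\Phi(\theta-\theta_j)+\Phi(\theta+\theta_j)\}$ is bounded by $1$ and equals $\omega_j$ at $\theta_j$. By Bernstein's inequality its modulus is at least $1/2$ within $1/(4K)$ of $\theta_j$. Summing over $K/3\le j\le2K/3$ gives $\|f_\omega\|_1\ge ca$.

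We first exclude crowded designs. Let $n_l$ count the $U$'s of a sample whose angle lies in $[\theta_{l-1},\theta_l]$. Each such cell has probability at most $2/K$. Put $\mu=1+k/K$, and let $\eta$ be the probability that the event
$$\mathcal G=\Big\{\sum_ln_l^2\le7K\mu^2\Big\}$$
fails. A Poisson$(k)$ variable is at least $k$ with probability at least $1/2$. So $\eta$ is at most twice the corresponding probability for independent Poisson counts with the same means. For these counts, $En_l^2\le6\mu^2$ and every moment of $n_l/\mu$ is bounded by a constant. The Marcinkiewicz–Zygmund inequality, with a high enough moment, gives $\eta\le CK^{-4s-2}$. Therefore $Nk\eta\le C/C_1$.

Let $\mathbb P_\omega^*$ be the law of the signs when the design is conditioned on $\mathcal G$. Replacing $\mathbb P_{f_\omega}^N$ by $(\mathbb P^*_\omega)^N$ costs at most $N\eta$ in total variation. Take independent copies $\omega,\omega'$ and independent designs $U,U'$, and set
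$$S=\sum_if_\omega(U_{(i)})f_{\omega'}(U'_{(i)}).$$
Write $E_U$ for expectation over the two designs, and $E_U^*$ for the same expectation with both conditioned on $\mathcal G$. Let $\chi^2$ be the chi-square divergence of the mixture $E_\omega(\mathbb P_\omega^*)^N$ from $\mathbb P_0^N$. By (6), the inequalities $1+x\le e^x\le x+e^{x^2}$, and Jensen's inequality,
$$1+\chi^2\le E_{\omega,\omega'}\big(E_U^*S+E_U^*e^{S^2}\big)^N\le E_{\omega,\omega'}\big\{e^{N|E_U^*S|}\,E_U^*e^{NS^2}\big\}.$$
Since $|E_U^*S-E_US|\le4k\eta$, the Cauchy–Schwarz inequality gives
$$1+\chi^2\le e^{4Nk\eta}\,\big(E_{\omega,\omega'}e^{2N|E_US|}\big)^{1/2}\big(E_{\omega,\omega'}E_U^*e^{2NS^2}\big)^{1/2}.\tag{8}$$

Given $\omega'$, the quantity $NE_US=Nka\sum_j\omega_j\langle\psi_j,Mf_{\omega'}\rangle$ is a Rademacher sum. By (7), $\sum_j\langle\psi_j,h\rangle^2\le C\|h\|^2/K$ for every $h$. By Lemma 5.2(b), $\|Mf_{\omega'}\|\le\lambda_Ka$. The variance of the sum is therefore at most
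$$Cc_1^4\,N^2k^2K^{-4s-1}\lambda_K^2\le Cc_1^4.$$
The last step is immediate if $K\ge(Nk)^{2/(4s+1)}$. Otherwise $K^2\ge k\log(e+\nu)$, so $N^2k^2K^{-4s-1}\le\nu$, and $\lambda_K\le(e+\nu)^{-1}$ by (3).

Given $\omega'$, $U'$ and $U\in\mathcal G$, the quantity $\sqrt N S$ is also a Rademacher sum. By (7) and Young's convolution inequality, its variance is at most
$$Na^4\sum_j\Big(\sum_i|\psi_j(U_i)|\Big)^2\le CNa^4\sum_ln_l^2\le CC_1^2\,\frac{Na^4k^2}{K}\le CC_1^2c_1^4.$$

A Rademacher sum $R$ of variance $v$ satisfies $Ee^{xR^2}\le(1-2xv)^{-1/2}$ for $0\le2xv<1$. Also $2|R|\le x^{-1}+xR^2$ for $x>0$. So both expectations in (8) tend to $1$ as $c_1\to0$, uniformly in $N$ and $k$. Taking $C_1$ large and then $c_1$ small completes this case.

*Case 2: $J_2\ge k$.* By (5), $\rho_{N,k}\le J_2^{-s}\le C\rho_{N,k}$. Put $K=C_1J_2$ and $a=c_1K^{-s}$, so that $K\ge C_1k$ and $Nk^5\le K^{4s+4}$. Take $C_1$ large enough that $K^s\ge4$.

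Divide $[0,1]$ into $Q=\lceil2k/K^s\rceil\le k$ equal cells. The expected count $\bar n=k/Q$ satisfies $1\le\bar n\le K^s/2$, and $\bar n\ge K^s/4$ if $Q\ge2$. Let $K'=\lceil K/Q\rceil$, so that $K'\ge C_1\bar n$ and $QK'\le2K$. On each cell let $f$ be a rescaled copy of $ag$, where
$$g=\sin^{2p}\theta\,\sin(4K'\theta)\in\mathcal S_{K'}.$$
By Lemma 5.2, $f$ is orthogonal to $\mathcal P_d$, and (A2) holds for small $c_1$. Clearly $\|f\|_1\ge ca$.

Reveal the number of points in each cell. The cells then carry independent ranked samples. Consider a cell with $n\le2\bar n$ points, rescaled to $[0,1]$. By (6), its chi-square divergence from the uniform law is
$$\sum_{\emptyset\ne I\subset\{1,\dots,n\}}\mu_I^2,\qquad\mu_I=a^{|I|}E\prod_{i\in I}g(U_{(i)}).$$
Put $\gamma=4n/K'$ and $\delta=a\gamma$. For $C_1\ge16$ we have $\gamma\le1/2$, $n\delta\le1$ and $\delta\le8ak/K$.

If $|I|=1$, then $\mu_I=0$ by Lemma 5.2(b).

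For general $I$, write the expectation as $n!$ times an integral over the ordered simplex. Integrate first over each maximal run of consecutive indices in $I$. A run of length $l$ between the points $u$ and $v$ contributes $\{G_1(v)-G_1(u)\}^l/l!$. The remaining variables fill a simplex of volume $1/(n-|I|)!$. Hence $|\mu_I|\le(2na\|G_1\|_\infty)^{|I|}\le\delta^{|I|}$, and
$$\sum_{|I|\ge3}\mu_I^2\le\sum_{l\ge3}\frac{(n\delta^2)^l}{l!}\le n^3\delta^6\le n\delta^4.$$

It remains to treat $I=\{i,j\}$ with $i<j$. Put $x=i-1$, $y=j-i-1$ and $z=n-j$. The density of $(U_{(i)},U_{(j)})$ is
$$\beta(u,v)=n!\,\frac{u^x(v-u)^y(1-v)^z}{x!\,y!\,z!},\qquad u<v.$$
Repeated integration by parts in $u$ gives
$$\mu_I=a^2\sum_{l=y}^{x+y}(-1)^l\int_0^1g(v)\,G_{l+1}(v)\,(\partial_u^l\beta)(v,v)\,dv.$$
A beta integral shows that
$$\int_0^1|(\partial_u^l\beta)(v,v)|\,dv=\binom ly\frac{n!}{(n-l-1)!}\le2^ln^{l+1}.$$
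By Lemma 5.2(c), the $l$-th integral in the sum is at most $\gamma^{l+1}$ in modulus. The term $l=0$, which occurs only when $j=i+1$, admits a better bound. Since $gG_1=(G_1^2/2)'$ and $G_1(0)=G_1(1)=0$, one more integration by parts bounds it by $\frac12(2/K')^2\cdot2n^2\le\gamma^2$. Therefore
$$|\mu_{\{i,j\}}|\le3a^2\gamma^{\max(2,\,j-i)},\qquad\sum_{|I|=2}\mu_I^2\le Cn\delta^4.$$

Such a cell thus has Kullback–Leibler divergence at most $Cn(ak/K)^4$. A cell with $n>2\bar n$ has divergence at most $na^2$, by convexity. It can occur only if $Q\ge2$, and then has probability at most $e^{-\bar n/3}\le e^{-K^s/12}$. Summing over cells and samples,
$$\mathrm{KL}(\mathbb P_f^N,\mathbb P_0^N)\le C\,\frac{Nk^5a^4}{K^4}+Nk^2a^2e^{-K^s/12}\le Cc_1^4+c_1^2K^{4s+4}e^{-K^s/12}\le Cc_1^2.$$
Pinsker's inequality finishes the proof. □

PROOF OF THEOREM 3.2. Let $P$ be the $L_2$ projection of $m$ on $\mathcal P_d$, and put $f=m-P$. The coefficients of $P$ are bounded by $C$, $\|f\|\le1$, and $f=0$ under $H_0$.

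*Step 1: the error of $V_b(\widehat P)$.* Each ratio in the definition of $P^A(t)$ is a U-statistic with values in $[0,1]$ and variance at most $C/k$. So $f^A=m-P^A$ is bounded by $C$, has mean $f$, and satisfies $E\|f^A-f\|^2\le C/k$. The same holds for $f^B=m-P^B$. Conditioning on part $A$ in the same way gives
$$E\|\widehat P-P\|^2\le C/(Nk).\tag{9}$$

The number of main points between two given ones at $u<v$ is binomial$(n-2,v-u)$. With $\kappa(x)=(1-|x|/b)_+^{n-2}$, it follows that
$$E\Big\{\frac{\Sigma(P)}{nb}\,\Big|\,A,B\Big\}=\frac{n-1}{b}\iint_{u<v}f^A(u)f^B(v)\kappa(v-u)\,du\,dv.\tag{10}$$
This bilinear form has norm at most $1$, because $\int_0^\infty\kappa=b/(n-1)$. As $A$ and $B$ are independent, the variance of (10) is at most $C(\|f\|^2/k+k^{-2})$, and
$$EV_b(P)=\frac{n-1}{2b}\int_0^1\!\!\int_0^1f(u)f(v)\kappa(u-v)\,du\,dv.\tag{11}$$

Let $Z_i^A$ and $Z_i^B$ be the two residuals in $\Sigma(P)$ at rank $i$, and put
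$$L_i=\sum_{j<i}q^{\,i-j-1}Z_j^A,\qquad R_i=\sum_{j>i}q^{\,j-i-1}Z_j^B.$$
Deleting the point of rank $i$ and ranking again lowers $\Sigma(P)$ by
$$L_iZ_i^B+Z_i^AR_i-(1-q)L_iR_i.$$
The residuals are bounded and $(1-q)|R_i|\le C$, so this is at most $C(|L_i|+|R_i|)$ in modulus. Given all covariates, $L_i$ has variance at most $b$. By Young's inequality, the squared conditional means of the $L_i$ sum to at most $b^2\sum_jf^A(U_{(j)})^2$. The same holds for the $R_i$. The Efron–Stein inequality, applied to the main part, now gives
$$E\operatorname{Var}\{\Sigma(P)\mid A,B\}\le Cn\{b^2(\|f\|^2+1/k)+b\}.$$
Since $b\le k\le Cn$, we conclude that $\operatorname{Var}V_b(P)\le C(\|f\|^2+1/b)/(Nk)$.

Next write $\widehat P-P=\sum_{l\le d}\Delta_lt^l$. Then
$$V_b(\widehat P)-V_b(P)=-\sum_l\Delta_l\Xi_l+O\Big(\sum_l\Delta_l^2\Big).$$
Here $\Xi_l$ is an average, over all main points, of terms $wZ^A+w'Z^B$ whose weights $w,w'\in[0,1]$ depend only on the covariates. Conditioning on the covariates gives $E\Xi_l^2\le C(\|f\|^2+1/k)$. With (9), we obtain
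$$E\big|V_b(\widehat P)-EV_b(P)\big|\le C(Nk)^{-1/2}\big(\|f\|+b^{-1/2}\big).\tag{12}$$

*Step 2: the signal.* Put $K=\lceil J_2\rceil$ and $b=\max(1,k/K)$. We claim that, under (A2),
$$\|f\|\ge CK^{-s}\quad\Longrightarrow\quad EV_b(P)\ge c\,\|f\|^2\min(1,k^2/K^2).\tag{13}$$
On each of $K$ equal intervals, approximate $f$ by a Taylor polynomial of degree $p-1$. The resulting function $\tilde f$ is uniformly within $CK^{-s}$ of $f$. Multiply $\tilde f$ on each interval by the rescaled parabola $x(1-x)$, and call the product $h$. Extended by zero, $h$ is absolutely continuous on $\mathbb R$. All norms on $\mathcal P_{p-1}$ are equivalent, so under the hypothesis of (13),
$$\langle f,h\rangle\ge c\|f\|^2,\qquad\|h\|\le C\|f\|,\qquad\|h'\|\le CK\|f\|.\tag{14}$$

Suppose first that $n\ge4$, and put $\tau=b/(n-2)$. Then $\kappa''\ge0$ on $(0,b)$, and $\kappa''\ge c\tau^{-2}$ on $(0,\tau)$. The Fourier transform of $\kappa$ therefore satisfies
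$$\widehat\kappa(\xi)=2\int_0^b\kappa''(x)\frac{1-\cos\xi x}{\xi^2}\,dx\ge\frac{c}{\tau\xi^2}\Big(1-\frac{\sin\tau\xi}{\tau\xi}\Big)\ge\frac{c\,\tau}{1+\tau^2\xi^2}.$$
Extend $f$ by zero. Plancherel's identity and the Cauchy–Schwarz inequality give
$$\langle f,h\rangle^2\le C\tau^{-1}\big(\|h\|^2+\tau^2\|h'\|^2\big)\iint f(u)f(v)\kappa(u-v)\,du\,dv.$$
By (11) and (14), $EV_b(P)\ge c\|f\|^2/(1+\tau^2K^2)$. Since $\tau K\le C\max(1,K/k)$, this is (13).

If $n=3$, then $b\le k=2d+3$. Put $G(t)=\int_0^tf$. Since $G(1)=0$, the double integral in (11) equals $2\|G\|^2/b$. Also $\langle f,h\rangle=-\langle G,h'\rangle$, so (14) gives $\|G\|\ge c\|f\|/K$, and (13) follows again.

*Step 3: the rate $J_2^{-s}$.* Reject when $V_b(\widehat P)>C_2(Nkb)^{-1/2}$. By (12) and Markov's inequality, this test has level $\alpha$ for a suitable constant $C_2$.

Now let $\|f\|\ge\Lambda K^{-s}$ with $\Lambda$ large. If $K\le k$, then $K^{4s+1}\le CNk^2$ gives $(Nkb)^{-1/2}\le CK^{-2s}$ and $(Nk)^{-1/2}\le CK^{-s}$. If $K>k$, then $b=1$, and $K^{4s+4}\le CNk^5$ gives $(Nk)^{-1/2}\le Ck^2K^{-2s-2}$. In both cases, the critical value and the bound (12) are at most $C/\Lambda$ times the signal (13). So the power is at least $1-\alpha$ for large $\Lambda$.

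This proves the theorem when $J_1\le C_0J_2$, for any fixed constant $C_0$.

*Step 4: the rate $J_1^{-s}$.* Suppose that $J_1>C_0J_2$, with $C_0$ large. By (5), $J_1\le k$. Hence $J_2=(Nk^2)^{1/(4s+1)}$, and $J_1\le N^{1/(4s+1)}J_2$ gives $N\ge C_0$. If $s\le3/4$, we would have $\nu\ge1$ and $J_2\ge\sqrt k\,\nu^{1/(8s+2)}\ge cJ_1$, a contradiction. So $s>3/4$ and $\nu\le N^2$.

Put $D=\lfloor J_1/6\rfloor$, which exceeds $\max(d,p)$ for large $C_0$. By (3), $\lambda_D\ge(e+\nu)^{-1/9}$. The vector $\mathbf u_r$ has mean $\zeta=(\lambda_j^{1/2}\langle\ell_j,f\rangle)_{d<j\le D}$. Conditioning on the covariates splits its covariance matrix as $\Gamma=\Gamma_1+\Gamma_2$, where $\Gamma_1$ has operator norm at most $1/k$. By Bessel's inequality,
$$\operatorname{tr}\Gamma_2\le\frac1k\sum_i\operatorname{Var}m(U_{(i)})\le2\|f\|^2+C/k.$$
Here we used that $P$ is Lipschitz and that $\operatorname{Var}U_{(i)}\le1/k$. Put $\sigma=\sqrt D/(Nk)+\|f\|^2/N$. Then $EW_D=|\zeta|^2$ and
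$$\operatorname{Var}W_D\le\frac4N\,\zeta^{\mathsf T}\Gamma\zeta+\frac4{N^2}\operatorname{tr}\Gamma^2\le C\big(|\zeta|^2\sigma+\sigma^2\big).$$

Reject when $W_D>C_3\sqrt D/(Nk)$. By Chebyshev's inequality, this test has level $\alpha$ for a suitable $C_3$ that does not depend on $C_0$. If $\|f\|\ge\Lambda J_1^{-s}$ with $\Lambda$ large, Jackson's theorem gives $|\zeta|^2\ge\lambda_D\|f\|^2/2$. Thus
$$\frac{\sigma}{|\zeta|^2}\le\frac{2}{\Lambda^2}\cdot\frac{J_1^{2s+1/2}(e+\nu)^{1/9}}{Nk}+\frac{2(e+N^2)^{1/9}}{N}.$$
By (1), $J_1^{2s+1/2}/(Nk)\le\min\{1,\ \nu^{-1/2}\log^{s+1/4}(e+\nu)\}$. The first term is therefore at most $C/\Lambda^2$. The second is small because $N\ge C_0$. For large $C_0$ and $\Lambda$, Chebyshev's inequality gives power at least $1-\alpha$. □

PROOF OF COROLLARY 4.1. For the lower bound, take $m_1\equiv1/2$, fix the scales of the first population, and regard its data as a randomization in Theorem 3.1.

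For the upper bound, apply Theorem 3.2 with $\alpha/2$ to the second population. Reject also if $\|\widehat P_1-\widehat P_2\|>C(Nk)^{-1/2}$, which by (9) has probability at most $\alpha/2$ under the null hypothesis. With $P_2$ the projection of $m_2$ on $\mathcal P_d$,
$$\|m_1-m_2\|\le\operatorname{dist}_2(m_2)+\|m_1-P_2\|.$$
Since $\rho_{N,k}\ge(Nk)^{-1/2}$, one of the two tests has the required power. □

PROOF OF THEOREM 4.2. Put $K=\lceil C_1\min\{k,\sqrt{k\log(eN)}\}\rceil$ and $a=c_1K^{-s}\le1/2$, and let $f=a\sin^{2p}\theta\,\sin(4K\theta)$. For large $C_1$ and small $c_1$, this is an admissible alternative by Lemma 5.2. We have $N\lambda_K\le1$ by (3) or because $K\ge k$. Also $ka^2\le c_1^2$, because $s\ge1$.

Given the covariates, the coordinates of (4) are independent sums of Bernoulli variables. Ehm (1991) proved that a sum of $N$ independent Bernoulli$(\pi_r)$ variables is within total variation distance
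$$\frac{\sum_r(\pi_r-\bar\pi)^2}{(N+1)\bar\pi(1-\bar\pi)}$$
of the binomial$(N,\bar\pi)$ law, where $\bar\pi$ is the mean of the $\pi_r$. Here this bound is at most $2a^2$. For the $i$-th coordinate, $\bar\pi=(1+\bar x_i)/2$ with $\bar x_i=N^{-1}\sum_rf(U_{r(i)})$, and the divergence of this binomial law from binomial$(N,1/2)$ is at most $N\bar x_i^2$. Moreover,
$$E\sum_iN\bar x_i^2\le ka^2+Nk\langle Mf,f\rangle\le ka^2(1+N\lambda_K)\le2c_1^2.$$
By Pinsker's inequality, the laws of (4) under $f$ and under $0$ are within $2c_1^2+c_1$ in total variation. This is at most $\alpha$ for small $c_1$. □

## References

ARIAS-CASTRO, E., PELLETIER, B. and SALIGRAMA, V. (2018). Remember the curse of dimensionality: the case of goodness-of-fit testing in arbitrary dimension. *J. Nonparametr. Stat.*, **30**, 448-471.

BOHR, H. (1935). Ein allgemeiner Satz über die Integration eines trigonometrischen Polynoms. *Prace Mat.-Fiz.*, **43**, 273-288.

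CHATTERJEE, S. (2021). A new coefficient of correlation. *J. Amer. Statist. Assoc.*, **116**, 2009-2022.

DERRIENNIC, M.M. (1981). Sur l'approximation de fonctions intégrables sur [0,1] par des polynômes de Bernstein modifiés. *J. Approx. Theory*, **31**, 325-343.

EHM, W. (1991). Binomial approximation to the Poisson binomial distribution. *Statist. Probab. Lett.*, **11**, 7-16.

GUERRE, E. and LAVERGNE, P. (2002). Optimal minimax rates for nonparametric specification testing in regression models. *Econometric Theory*, **18**, 1139-1171.

HÀN, H., KIWI, M. and PAVEZ-SIGNÉ, M. (2021). Quasi-random words and limits of word sequences. *European J. Combin.*, **98**, 103403.

INGSTER, YU.I. (1993). Asymptotically minimax hypothesis testing for nonparametric alternatives, I–III. *Math. Methods Statist.*, **2**.

KLEIN, T. and ROCHET, P. (2023). Efficiency of the averaged rank-based estimator for first order Sobol index inference. arXiv:2306.05842.

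LIN, Z. and HAN, F. (2023). On boosting the power of Chatterjee's rank correlation. *Biometrika*, **110**, 283-299.

MAHALANOBIS, P.C. (1960). A method of fractile graphical analysis. *Econometrica*, **28**, 325-351.

MORAN, S., SNIR, M. and MANBER, U. (1985). Applications of Ramsey's theorem to decision tree complexity. *J. Assoc. Comput. Mach.*, **32**, 938-949.

SEN, B. (2005). Estimation and comparison of fractile graphs using kernel smoothing techniques. *Sankhyā*, **67**, 305-334.

SEN, B. and CHAUDHURI, P. (2010). Mahalanobis's fractile graphs: some history and new developments. Technical report, Indian Statistical Institute.

SEN, B. and CHAUDHURI, P. (2012). On fractile transformation of covariates in regression. *J. Amer. Statist. Assoc.*, **107**, 349-361.

*The path signature as a vector measure.* Preprint, arXiv:2612.48865.

UHRIG, G.S. (2007). Keeping a quantum bit alive by optimized π-pulse sequences. *Phys. Rev. Lett.*, **98**, 100504.

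VINAYAK, R.K., KONG, W., VALIANT, G. and KAKADE, S. (2019). Maximum likelihood estimation for learning populations of parameters. *Proceedings of the 36th International Conference on Machine Learning*.

VUURSTEEN, L., SZABÓ, B., VAN DER VAART, A. and VAN ZANTEN, H. (2023). Optimal testing using combined test statistics across independent studies. *Advances in Neural Information Processing Systems*, **36**.
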